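\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, mathrsfs}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1, #2\rangle}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf A sharp exponent for linearly parametrized storage functions\\ in the identification of passive finite-memory systems}
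\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex methods for identifying passive systems typically certify passivity by a storage function that is linear in the parameters. We determine, up to logarithmic factors, how many parameters this takes for discrete-time single-input single-output systems with bounded inputs and memory $m\geq2$. For systems with $s\geq2$ bounded derivatives, the best worst-case error attainable with an $N$-dimensional space of storage functions of fixed finite memory is of order $N^{-2/m}$, whatever the value of $s$. The lower bound holds for every choice of features, and already on a finite-dimensional space of infinitely differentiable systems. It implies that causal finite-memory sum of squares models whose $O(n)$ features are determined by $n$ input samples have worst-case error at least of order $n^{-4/m}$, up to logarithms, for every kernel and even without noise. We then prove a representer theorem that avoids this loss by using additional nodes. It yields a passive model through a quadratic program and retains the standard error bound of kernel ridge regression, up to a term of order $N^{-2/m}$.
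\end{abstract}

\section{Introduction}

Kernel methods are popular in system identification for two reasons \cite{pillonetto2014}. The representer theorem reduces estimation to a convex problem whose size is set by the data, and a well-chosen kernel turns smoothness of the system into fast convergence. When the system is known to be passive, one would like to keep both advantages and also obtain a model that is guaranteed to be passive.

For linear systems of a given order, this guarantee is cheap. By the Kalman--Yakubovich--Popov (KYP) lemma, the quadratic forms contain a storage function for every passive system. Nonlinear methods replace the quadratic forms by richer families. Shali and van Waarde \cite{shali2024}, building on \cite{marteau2020}, write the supplied energy as a sum of squares of kernel features. They prove a representer theorem for nonnegative operators on a finite-dimensional input space, and leave causality open. Wang and Forni \cite{wang2025} obtain causal passive models by lifting passive linear filters. Their problem is convex when the lifting is fixed, and they point out that its expressivity is hard to characterize. Related work treats incrementally dissipative operators \cite{vanwaarde2023}, port-Hamiltonian models from state measurements \cite{shali2026}, and polynomial storage functions \cite{ebenbauer2006}. A basic question behind this line of work is whether \emph{some} choice of features can do for smooth nonlinear systems, at least approximately, what the quadratic forms do for linear ones.

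We answer this question for discrete-time single-input single-output systems with bounded inputs and memory $m\geq2$. Fix any $N$-dimensional space of functions of the last $M\geq m$ inputs. Our main result is that some passive system with $s\geq2$ derivatives bounded by one is at distance at least
\begin{equation}\label{eq:intro}
c\,N^{-2/m}(M+\log N)^{-2}
\end{equation}
from every model that has a storage function in this space. Only the constant $c$ depends on $s$. A simple grid attains the order $N^{-2/m}$, so the exponent is sharp. By comparison, $N$ parameters give the error $N^{-s/(m+1)}$ when no certificate is required \cite{pinkus1985}. Thus, linearly parametrized storage functions of finite memory cannot turn more than two derivatives into a better exponent, however the features are designed. We also prove lower bounds for the mean square error and, when $m\geq5$, for balls in reproducing kernel Hilbert spaces with bounded kernels.

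This has a direct consequence for the program of \cite{shali2024}. In the causal finite-memory counterpart of the sum of squares model, a representer theorem that builds the features from the input data imposes a curse of dimensionality. This is so even on a class of systems that linear regression identifies exactly from finitely many samples. We show that the loss in accuracy disappears when the certificate is given its own nodes, and \eqref{eq:intro} shows that the dimension of this certificate is nearly optimal. Our lower bounds do not cover storage functions of unbounded memory, or features that are trained on the outputs.

The closest results that we know concern particular families of certificates or the regularity of a single certificate. Upper bounds for polynomial hierarchies in optimal control appear in \cite{korda2017}. Several standard families of Lyapunov functions for switched systems admit no uniform complexity bound \cite{ahmadi2016}. Analogues of storage functions need not be smooth in ergodic optimization \cite{bousch2002}, and in weak KAM theory they can be chosen $C^{1,1}$ but not always $C^2$ \cite{bernard2007}. The complexity of dynamic programming with Lipschitz data is determined in \cite{chow1989}. None of these results excludes a small, specially designed space of storage functions for smooth systems. Our proofs borrow three ideas. The doubling map is used in \cite{dong2020} to produce complicated value functions from simple dynamics. Orthogonal sinusoids give lower bounds for linear approximation in \cite{barron1993}. Random rounding to a grid underlies Markov chain approximation \cite{kushner2001}. The main new ingredient is a family of uniformly smooth systems that are passive for all inputs, and whose storage functions are forced to oscillate with amplitude $\eps$ at a wavelength close to $\sqrt\eps$.

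Section~\ref{sec:notation} contains preliminaries and Section~\ref{sec:problem} states the problem. Section~\ref{sec:sos} relates it to sum of squares models. The main result is proved in Section~\ref{sec:main} and the representer theorem in Section~\ref{sec:computation}. Section~\ref{sec:example} gives an example and Section~\ref{sec:conclusion} concludes.

\section{Notation and preliminaries}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$ and $I=[-1,1]$. For a function $f$ on a cube $I^j$, the norm $\norm{f}_{C^s}$ is the largest absolute value of its partial derivatives of order at most $s$. The norm $\norm{f}_{L_2}$ is taken with respect to Lebesgue measure. All functions on cubes are assumed to be Borel measurable. For $x=(x_0,\dots,x_m)$, we set
\[
x^+=(x_0,\dots,x_{m-1}),\qquad x^-=(x_1,\dots,x_m).
\]

\subsection{Operators and filters}

An \emph{input} is a sequence $u:\bbZ\to I$ that vanishes at negative times. Its window of length $j$ at time $t$ is
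\[
u_t^j=(u(t),u(t-1),\dots,u(t-j+1))\in I^j.
\]
An \emph{operator} $G$ maps inputs to real sequences indexed by $t\geq0$. It is \emph{causal} if $(Gu)(t)$ depends only on $u(0),\dots,u(t)$. As in \cite{boyd1985}, we compare operators by
\[
d(G,G')=\sup_{u,\,t}\,|(Gu)(t)-(G'u)(t)|.
\]
A function $f:I^{m+1}\to\bbR$ defines the causal time-invariant operator $(G_fu)(t)=f(u_t^{m+1})$. We call both $f$ and $G_f$ a \emph{filter of memory $m$}.

\subsection{Passivity and storage functions}

An operator $G$ is \emph{passive} if $\sum_{t=0}^\tau u(t)(Gu)(t)\geq0$ for all inputs $u$ and all $\tau\geq0$.

\begin{definition}
A \emph{storage function of memory $M$} for $G$ is a function $V:I^M\to[0,\infty)$ with $V(0)=0$ such that
\begin{equation}\label{eq:dissipation}
V(u_t^M)-V(u_{t-1}^M)\leq u(t)(Gu)(t)
\end{equation}
for all inputs $u$ and all $t\geq0$.
\end{definition}

Summing \eqref{eq:dissipation} shows that such an operator is passive. We recall the converse for filters \cite{willems1972}.

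\begin{proposition}\label{prop:willems}
If $f$ is a continuous passive filter of memory $m$, then $f(0)=0$ and there is $v:I^m\to[0,\infty)$ with $v(0)=0$ and $v(x^+)-v(x^-)\leq x_0f(x)$ for all $x\in I^{m+1}$.
\end{proposition}
\proof
Since $af(a,0,\dots,0)\geq0$ for all $a\in I$, we have $f(0)=0$. Let $v(z)$ be the infimum of $\sum_{t=0}^\tau u(t)(G_fu)(t)$ over all $u$ and $\tau$ with $u_\tau^m=z$. This is finite and nonnegative, and $v(0)=0$. The inequality follows by appending the sample $x_0$ to an input that ends in $x^-$.
\endproof

\section{Problem formulation}\label{sec:problem}

From now on, we fix integers $m\geq2$ and $s\geq2$. The unknown system belongs to
\[
\calF_s=\{f\in C^s(I^{m+1}) \mid f\text{ is passive},\ \norm{f}_{C^s}\leq1\}.
\]
Let $M\geq m$ and let $\calS$ be a set of functions on $I^M$. Define
\[
e(f,\calS)=\inf\{d(G,G_f)\mid G\text{ has a storage function in }\calS\}.
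\]
Similarly, let $e_2(f,\calS)$ be the infimum of $\norm{g-f}_{L_2}$ over all filters $g$ of memory $m$ that have a storage function in $\calS$.

The definition of $e$ places no other restriction on $G$. Hence, $e(f,\calS)$ is a lower bound on the error of every identification method whose certificate lies in $\calS$, regardless of the data and the cost function.

\begin{problem}\label{prob:main}
Given $N\in\bbN$, how small can $\sup_{f\in\calF_s}e(f,\calS)$ be made by the choice of a linear space $\calS$ of dimension at most $N$?
\end{problem}

Some restriction on the memory of the storage function is necessary. The total supplied energy always satisfies \eqref{eq:dissipation} with equality and is linear in $f$, but its nonnegativity is the very property to be certified.

\section{Sum of squares models}\label{sec:sos}

In \cite{shali2024}, the energy supplied to the model is a nonnegative quadratic form in features of the whole input. Its time-invariant counterpart with finite memory is the following.

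\begin{definition}
Let $\calW$ be a Hilbert space, let $\phi:I^{M+1}\to\calW$ satisfy $\phi(0)=0$, and let $Q$ be a nonnegative bounded operator on $\calW$. Put $D(x)=\inner{\phi(x)}{Q\phi(x)}_\calW$. A causal operator $G$ is a \emph{sum of squares model} for $(\phi,Q)$ if
\begin{equation}\label{eq:sos}
\sum_{t\geq0}u(t)(Gu)(t)=\sum_{t\geq0}D(u_t^{M+1})
\end{equation}
for all finitely supported inputs $u$.
\end{definition}

\begin{lemma}\label{lem:sos}
Fix $\phi$ and a linear map $\Phi:\bbR^K\to\calW$. There is a space of dimension at most $K^2$ that contains a storage function of memory $M$ for every sum of squares model with $Q=\Phi A\Phi^*$, where $A\in\bbR^{K\times K}$.
\end{lemma}
\proof
Let $V(z)=\sum_{j=1}^MD(0,\dots,0,z_1,\dots,z_{M+1-j})$, where the $j$th term has $j$ leading zeros. Then $V\geq0$ and $V(0)=0$. Apply \eqref{eq:sos} to $u$ truncated after time $t$ and after time $t-1$, and subtract. By causality,
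\begin{equation}\label{eq:balance}
u(t)(Gu)(t)=D(u_t^{M+1})+V(u_t^M)-V(u_{t-1}^M).
\end{equation}
Since $D\geq0$, this gives \eqref{eq:dissipation}. Finally, $V$ is linear in $A$.
\endproof

By \eqref{eq:balance}, the response to a record of $n$ nonzero input samples involves $\phi$ at no more than $(M+1)n$ points, and these points depend only on the input. The projection argument of \cite{shali2024} therefore confines $Q$ to the form in Lemma~\ref{lem:sos}, with $K\leq(M+1)n$.

Problem~\ref{prob:main} covers other convex classes as well. Examples are polynomial storage functions of bounded degree in past inputs, and nonnegative combinations of $N$ fixed continuous passive filters. By the KYP lemma, it also covers the models of \cite{wang2025} with a fixed lifting of the input and no output feedback.

\section{The size of a space of storage functions}\label{sec:main}

We first construct a space that attains the order $N^{-2/m}$. We then construct the systems that defeat all other spaces.

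\subsection{Storage functions on a grid}

Let $r\in\bbN$, $h=r^{-2}$ and $\Gamma=\{\pm j^2h\mid j=0,\dots,r\}$. For a filter $f$ and a function $v:\Gamma^m\to\bbR$, consider the finitely many linear conditions
\begin{equation}\label{eq:grid}
\begin{gathered}
f(0)=0,\qquad v(0)=0,\qquad v\geq0,\\
v(x^+)-v(x^-)\leq x_0f(x)\quad\text{for all }x\in\Gamma^{m+1}.
\end{gathered}
\end{equation}
These imply passivity for inputs with values in $\Gamma$. To cover all inputs, we add the static resistor $\varsigma(a)=h\sat(a/h^2)$, where $\sat$ is the projection of $\bbR$ onto $I$. Note that $\varsigma$ is Lipschitz and $|\varsigma|\leq r^{-2}$. Let $C_m=3(m+1)(m+2)$.

\begin{lemma}\label{lem:grid}
There is a space $\calS_r$ of functions on $I^m$, of dimension at most $(2r+1)^m$, with the following property. If $f$ and $v$ satisfy \eqref{eq:grid} and $\norm{f}_{C^2}\leq b$, then the filter $f(x)+C_mb\,\varsigma(x_0)$ has a storage function in $\calS_r$.
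\end{lemma}
\proof
Let $\mu(a)=a\varsigma(a)=\min\{h|a|,a^2/h\}$. For $a\in I$, put $\bar a=a$ if $|a|\geq h^2$ and $\bar a=0$ otherwise. Let $\tilde a$ be the random variable with mean $\bar a$ that takes values in the two nodes of $\Gamma$ adjacent to $\bar a$. If these nodes are $0\leq a_-\leq a_+$, then
\[
\Var\tilde a=(\bar a-a_-)(a_+-\bar a)\leq\bar a\,(\sqrt{a_+}-\sqrt{a_-})^2\leq h\bar a.
\]
The negative case is symmetric. Hence, for all $a\in I$,
\begin{equation}\label{eq:mu}
\Var\tilde a\leq\mu(a),\quad ha^2\leq\mu(a),\quad (a-\bar a)^2/h\leq\mu(a).
\end{equation}
We apply these operations to vectors entrywise, with independent rounding.

The function $p(x)=x_0f(x)$ has second partial derivatives bounded by $3b$, and $\nabla p(0)=0$. Rounding one entry at a time and using Taylor's formula gives
\[
\E p(\tilde x)\leq p(\bar x)+\tfrac32b\sum_{i=0}^m\mu(x_i).
\]
On the segment from $x$ to $\bar x$, the first partial derivatives of $p$ are bounded by $3b\sum_j|x_j|$. Together with \eqref{eq:mu}, this yields
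\[
p(\bar x)-p(x)\leq3b\sum_{i,j}|x_j||x_i-\bar x_i|\leq3b(m+1)\sum_{i=0}^m\mu(x_i).
\]
Thus, $\E p(\tilde x)\leq p(x)+b'\sum_i\mu(x_i)$ with $b'=3b(m+2)$.

Now define $W(z)=\sum_{i=1}^m(m+1-i)\mu(z_i)$ and
\[
V(z)=\E v(\tilde z)+b'W(z).
\]
Then $V\geq0$ and $V(0)=0$. We have
\[
W(x^+)-W(x^-)=m\mu(x_0)-\sum_{i=1}^m\mu(x_i).
\]
Evaluating \eqref{eq:grid} at $\tilde x$ and taking expectations, we obtain
\[
V(x^+)-V(x^-)\leq p(x)+b'(m+1)\mu(x_0),
\]
which is \eqref{eq:dissipation} for the stated filter. We take for $\calS_r$ the span of $W$ and the functions $z\mapsto\Pr(\tilde z=\zeta)$ with $\zeta\in\Gamma^m\setminus\{0\}$.
\endproof

This $V$ is a nonnegative combination of fixed nonnegative functions. It is therefore a sum of squares of fixed features with a diagonal coefficient matrix.

\subsection{Smooth systems with oscillating storage}

The following informal example explains the construction.

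\begin{example}
Imagine a system that takes a deposit of energy $\eps(2+\cos2\pi\nu^\top\xi)$, keeps the vector $\xi\in[0,1]^m$ in its last $m$ inputs for a while, and then returns almost the same amount. In the meantime, every storage function must be close to the deposit. Suppose that changing $\xi$ by $\delta$ dissipates $\delta^2$. Then tampering with $\xi$ does not pay as long as $|\nu|$ is small compared to $\eps^{-1/2}$, which leaves about $\eps^{-m/2}$ possible frequencies $\nu$. A smooth system cannot evaluate such a fast sinusoid in one step. It can, however, compute the slow phase $2^{-J}\nu^\top\xi$ and make the input double it $J$ times, by dissipating energy whenever the input fails to do so.
\end{example}

We now make this precise. Given $q\in\bbN$ and $M\geq m$, let
\begin{equation}\label{eq:parameters}
\begin{gathered}
J=\lceil\log_2(mq)\rceil,\qquad H=\lceil M/m\rceil,\\
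T=m(2J+H+4),\\
\eta=(2000\,T\,2^J)^{-2},\qquad\eps=10\,T\eta.
\end{gathered}
\end{equation}
For $\nu\in[q]^m$, put $\theta=2^{-J}\nu$, so that $\norm{\theta}_1\leq1$.

Each input sample will encode a label and a value. The labels are the pairs $\ell=(a,i)\in[7]\times[m]$, where $a$ is the \emph{type} and $i$ is the \emph{position}. Choose $\beta>0$ and centres $c_\ell$ such that the intervals $c_\ell+\beta[-4,4]$ are disjoint subsets of $[\frac12,1]$. A sample \emph{carries the label} $\ell$ if it lies in $c_\ell+\beta[-3,3]$. Fix $C^\infty$ functions $\val:I\to\bbR$ and $\chi_\ell,\psi_\ell:I\to[0,1]$ such that:
\begin{enumerate}
\item $\val(c_\ell+\beta w)=w$ for $|w|\leq4$;
\item $\chi_\ell=1$ on $c_\ell+\beta[-3,3]$ and $\chi_\ell=0$ outside $c_\ell+\beta[-4,4]$;
\item $\psi_\ell=1$ on $c_\ell+\beta[-2,2]$ and $\psi_\ell=0$ outside $c_\ell+\beta[-3,3]$.
\end{enumerate}
These choices depend only on $m$.

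A \emph{frame} of type $a$ consists of $m$ consecutive samples with labels $(a,1),\dots,(a,m)$. Table~\ref{tab:frames} lists the types that may precede each type. Accordingly, the only \emph{predecessor} of $(a,i)$ with $i>1$ is $(a,i-1)$. The predecessors of $(a,1)$ are the labels $(a',m)$ such that $a'$ may precede $a$. Define $\pi_{(1,1)}=0$ and, for all other $\ell$,
\[
\pi_\ell(x)=1-\sum_{\ell'\text{ predecessor of }\ell}\psi_{\ell'}(x_1)\in[0,1].
\]

\begin{table*}[t]
\centering
\caption{Frames and residuals. The values of the previous frame are $w$ and those of the current frame are $w'$.}
\label{tab:frames}
\begin{tabular}{llll}
\hline
Type & Preceded by & Residual at position $1$ & Residual at position $m$\\
\hline
1 (open) & none & $w_1'$ & $0$\\
2 (halve) & 1, 2 & $w_1'-w_1-1/J$ & $\sin\pi(w_m-2w_m')$\\
3 (load) & 2 & $w_1-1$ & $w_m-\theta^\top w'$\\
4 (hold) & 3, 4 & $w_1'-w_1$ & $w_m'-w_m$\\
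5 (unload) & 4 & $w_1'-\theta^\top w$ & $w_m'$\\
6 (double) & 5, 6 & $\sin\pi(w_1'-2w_1)$ & $w_m'-w_m-1/J$\\
7 (close) & 6 & $w_m-1$ & $0$\\
\hline
\end{tabular}
\end{table*}

Next, we define a \emph{residual} $R_\ell(x)$ for each $\ell=(a,i)$. Name the values in the window $x$ by
\[
(\val x_0,\dots,\val x_m)=(w_i',\dots,w_1',w_m,\dots,w_i).
\]
For $i\in\{1,m\}$, the residual is given in Table~\ref{tab:frames}. For $1<i<m$, it is $w_i'-w_i$ if $a=4$ and zero otherwise. Each residual uses only values that are present in its window. In frames of types 1 and 2, position 1 holds a counter and position $m$ holds a phase. In types 5 and 6, these roles are exchanged.

Finally, let
\begin{align*}
p_+(x)={}&\sum_\ell\chi_\ell(x_0)\big(\eta+\pi_\ell(x)+R_\ell(x)^2\big)\\
&+\eps\,\chi_{(1,m)}(x_0)\big(2+\cos(2\pi\val x_0)\big),\\
p_-(x)={}&\eps\,\psi_{(7,1)}(x_0)\big(\tfrac{19}{10}+\cos(2\pi\val x_m)\big).
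\end{align*}
We call the last term of $p_+$ the \emph{deposit} and $p_-$ the \emph{withdrawal}. Both $p_+$ and $p_-$ are nonnegative and vanish for $x_0<\frac12$. Hence, there is a unique $C^\infty$ filter $f_\nu$ with
\[
x_0f_\nu(x)=p_+(x)-p_-(x).
\]

\begin{lemma}\label{lem:passive}
There are a finite-dimensional space $\calX\subset C^\infty(I^{m+1})$, depending only on $m$, and a constant $A_s$, depending only on $m$ and $s$, such that for all $q$, $M$ and $\nu$:
\begin{enumerate}
\item $f_\nu\in\calX$ and $\norm{f_\nu}_{C^s}\leq A_s$;
\item $f_\nu$ is passive.
\end{enumerate}
\end{lemma}
\proof
The filter $f_\nu$ is a polynomial of degree at most two in the numbers $\theta_1,\dots,\theta_m,1/J,\eta,\eps\in[0,1]$. Its coefficients are $C^\infty$ functions of $x$ that depend only on $m$. Taking their span as $\calX$ proves 1).

To prove 2), let $u$ be any input and let $t$ be a time at which the withdrawal is nonzero. Then $u(t)$ carries the label $(7,1)$. Let $t_0\geq0$ be the smallest time such that $u(t_0),\dots,u(t)$ all carry labels, each a predecessor of the next. No sample in this stretch other than the last has type 7. Therefore, the stretches that belong to different withdrawals are disjoint. Since $p_+\geq0$, it suffices to show that the sum $\Sigma$ of $p_+$ over the times $t_0,\dots,t$ is at least the withdrawal at time $t$.

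The withdrawal is at most $3\eps$, so we may assume that $\Sigma<3\eps<1$. If the label $\ell$ of $u(t_0)$ were not $(1,1)$, minimality of $t_0$ would give $\pi_\ell=1$ at time $t_0$, and thus $\Sigma\geq1$. Hence, the stretch consists of an open frame, $J_1$ halve frames, a load frame, some hold frames, an unload frame, $J_2$ double frames and one closing sample.

Each sample contributes at least $\eta$ to $\Sigma$, so the stretch has length at most $3\eps/\eta$. Its squared residuals sum to at most $3\eps$. By the Cauchy--Schwarz inequality, the sum $\Delta$ of their absolute values satisfies
\begin{equation}\label{eq:Delta}
\Delta\leq3\eps/\sqrt\eta=0.015\cdot2^{-J}.
\end{equation}
Adding up the residuals of each counter gives $|J_1/J-1|\leq\Delta$ and $|J_2/J-1|\leq\Delta$. Since $\Delta<1/J$, we have $J_1=J_2=J$.

Let $a_0,\dots,a_J$ be the phases in the open and halve frames, and let $b_0,\dots,b_J$ be the phases in the unload and double frames. The distance from a real number $z$ to $\bbZ$ is at most $|\sin\pi z|$. Thus, modulo one,
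\[
a_{j-1}\equiv2a_j+\alpha_j,\qquad b_j\equiv2b_{j-1}+\alpha_j',
\]
where $|\alpha_j|$ and $|\alpha_j'|$ are at most the corresponding absolute residuals. Since $\norm{\theta}_1\leq1$, the number $|a_J-b_0|$ is at most the sum of the absolute residuals in the load, hold and unload frames. As
\[
a_0-b_J\equiv2^J(a_J-b_0)+\sum_{j=1}^J\big(2^{j-1}\alpha_j-2^{J-j}\alpha_j'\big),
\]
the distance from $a_0-b_J$ to $\bbZ$ is at most $2^J\Delta$. By \eqref{eq:Delta},
\[
|\cos2\pi a_0-\cos2\pi b_J|\leq2\pi\cdot0.015<\tfrac1{10}.
\]
Now $\Sigma$ is at least the deposit $\eps(2+\cos2\pi a_0)$, while the withdrawal is at most $\eps(\frac{19}{10}+\cos2\pi b_J)$. This proves 2).
\endproof

We probe the storage functions with a random \emph{test word} of length $T$. Draw $\xi$ uniformly from $[0,1]^m$. Put $z_0=\theta^\top\xi\in[0,1]$ and, for $j\in[J]$, let $z_j$ be the fractional part of $2^jz_0$. The word consists of:
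\begin{enumerate}
\item an open frame and $J$ halve frames, with $(w_1,w_m)=(j/J,z_{J-j})$ for $j=0,\dots,J$;
\item a load frame and $H$ hold frames, all with $w=\xi$;
\item an unload frame and $J$ double frames, with $(w_1,w_m)=(z_j,j/J)$ for $j=0,\dots,J$;
\item a close frame.
\end{enumerate}
The unspecified values are independent and uniform on $[0,1]$. At this stage, all residuals vanish. We then add to every value an independent perturbation that is uniform on $[-\delta,\delta]$, where $\delta=\sqrt\eta/10$.

We call the end of the last hold frame the \emph{mark}, and denote by $\omega\in I^M$ the window of length $M$ at the mark. Since $Hm\geq M$, this window lies within the hold frames. The key point is that the pair $(\xi,\omega)$ does not depend on $\nu$. The random variables
\[
\sigma_\nu=\cos(2\pi\nu^\top\xi),\qquad\nu\in[q]^m,
\]
are orthogonal, with mean zero and variance $\frac12$.

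\begin{lemma}\label{lem:rigid}
Let $V$ be a storage function of memory $M$ for an operator $G$, and let $c_0=(\beta^{m+1}/125)^{1/2}$. Suppose that one of the following holds:
\begin{enumerate}
\item $d(G,G_{f_\nu})\leq\eta$;
\item $G=G_g$ for a filter $g$ of memory $m$ with $\norm{g-f_\nu}_{L_2}\leq c_0\eta^{7/4}$.
\end{enumerate}
Then $Y=V(\omega)/\eps-\sigma_\nu$ is square integrable and $\Var Y\leq\frac14$.
\end{lemma}
\proof
Let $u$ be the concatenation of two independent test words, and use primes for quantities that belong to the second. Consider the $T$ time steps after the first mark, up to and including the second mark.

At these steps, the active term $\pi_\ell$ vanishes and the active residual is at most $3\pi\delta\leq\sqrt\eta$ in absolute value. There is one withdrawal, of size at least $\eps(\frac{19}{10}+\sigma_\nu-2\pi\delta)$. There is also one deposit, of size at most $\eps(2+\sigma_\nu'+2\pi\delta)$. Since $2T\eta=\eps/5$ and $4\pi\delta\leq\frac1{10}$, we obtain
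\[
\sum_tu(t)(G_{f_\nu}u)(t)\leq\eps\big(\sigma_\nu'-\sigma_\nu+\tfrac25\big).
\]
Let $E_t=|(Gu)(t)-(G_{f_\nu}u)(t)|$. Summing \eqref{eq:dissipation} over the same steps gives
\begin{equation}\label{eq:Y}
Y'-Y\leq\frac25+\frac1\eps\sum_tE_t.
\end{equation}

In case 1), we have $E_t\leq\eta$. In case 2), we claim that $\E E_t^2\leq\eta^2$. The window $u_t^{m+1}$ contains a sample at each of the positions $2,\dots,m-1$. Choose one for each position. Their unperturbed values are independent and uniform on $[0,1]$, so their perturbed values have a joint density bounded by one. Given everything except their own perturbations, the values of the other three samples have a density bounded by $(2\delta)^{-3}$. Hence, the density of $u_t^{m+1}$ is at most $\beta^{-(m+1)}(2\delta)^{-3}=c_0^{-2}\eta^{-3/2}$, which proves the claim.

In both cases, \eqref{eq:Y} shows that the positive part of $Y'-Y$ has root mean square at most $\frac25+T\eta/\eps=\frac12$. Since $Y$ and $Y'$ are independent and identically distributed, $Y$ is square integrable and
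\[
\Var Y=\tfrac12\E(Y'-Y)^2=\E\max\{Y'-Y,0\}^2\leq\tfrac14.
\]
\endproof

\subsection{Main result}

We can now solve Problem~\ref{prob:main} up to a logarithmic factor, for every fixed $M$ and even for $M$ of order $\log N$.

\begin{theorem}\label{thm:main}
Let $m\geq2$ and $s\geq2$. There are constants $c,C>0$, depending only on $m$ and $s$, such that the following statements hold for all $N\in\bbN$ and $M\geq m$.
\begin{enumerate}
\item There is a linear space $\calS$ of functions on $I^M$, of dimension at most $N$, such that
\[
e(f,\calS)\leq CN^{-2/m}\quad\text{for all }f\in\calF_s.
\]
\item For every linear space $\calS$ of functions on $I^M$ of dimension at most $N$, there is $f\in\calF_s\cap\calX$ such that
\begin{align*}
e(f,\calS)&\geq c\,N^{-2/m}(M+\log N)^{-2},\\
e_2(f,\calS)&\geq c\,N^{-7/(2m)}(M+\log N)^{-7/2}.
\end{align*}
\end{enumerate}
\end{theorem}
\proof
If $N<3^m$, then 1) holds because the zero operator has error at most one. Otherwise, let $r$ be the largest integer with $(2r+1)^m\leq N$. By Proposition~\ref{prop:willems}, every $f\in\calF_s$ satisfies \eqref{eq:grid} for some $v$. Lemma~\ref{lem:grid} gives $e(f,\calS_r)\leq C_mr^{-2}$, where we regard the elements of $\calS_r$ as functions on $I^M$. This proves 1).

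For 2), take $q=\lfloor(2N)^{1/m}\rfloor+1$, so that $q^m>2N$. Consider the random variables $V(\omega)-\E V(\omega)$ with $V\in\calS$ and $V(\omega)$ square integrable. They form a space of dimension at most $N$ that does not depend on $\nu$. Let $\Pi$ be the orthogonal projection onto it. Since the variables $\sqrt2\sigma_\nu$ are orthonormal,
\[
\sum_{\nu\in[q]^m}\E(\Pi\sigma_\nu)^2\leq N/2.
\]
Thus, $\E(\Pi\sigma_\nu)^2<\frac14$ for some $\nu$, and then $\E(\sigma_\nu-\Pi\sigma_\nu)^2>\frac14$. For this $\nu$, no $V\in\calS$ satisfies the conclusion of Lemma~\ref{lem:rigid}. Consequently,
\[
e(f_\nu,\calS)\geq\eta,\qquad e_2(f_\nu,\calS)\geq c_0\eta^{7/4}.
\]
By Lemma~\ref{lem:passive}, the filter $f=f_\nu/A_s$ belongs to $\calF_s\cap\calX$. As $\calS$ is linear, the same bounds hold for $f$ after division by $A_s$. Finally, $2^J\leq2mq$, and $T$ is at most $M+\log N$ times a constant that depends only on $m$. Substituting these bounds in \eqref{eq:parameters} completes the proof.
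\endproof

Applying Theorem~\ref{thm:main} to the space in Lemma~\ref{lem:sos} gives the following limit on representer theorems.

\begin{corollary}\label{cor:representer}
Consider an identification method that returns a sum of squares model with $Q=\Phi A\Phi^*$. Suppose that $\phi:I^{M+1}\to\calW$ and $\Phi:\bbR^K\to\calW$ may depend on the input data but not on the output data. Then, for all input data, there is a system $f\in\calF_s\cap\calX$ for which the returned model $G$ satisfies
\[
d(G,G_f)\geq c\,K^{-4/m}(M+\log K)^{-2},
\]
even if the outputs are measured exactly. If $G$ is a filter of memory $m$, its $L_2$ error is at least $c\,K^{-7/m}(M+\log K)^{-7/2}$. Here, $c>0$ depends only on $m$ and $s$.
\end{corollary}

For $K\leq(M+1)n$ and fixed $M$, the worst-case error thus decays no faster than $n^{-4/m}(\log n)^{-2}$. This holds for every kernel, every regularizer and every input experiment that is fixed in advance.

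One might hope to escape by using an infinite-dimensional space and bounding the norm instead of the dimension. This also fails once $m\geq5$.

\begin{corollary}\label{cor:ball}
Let $M\geq m\geq5$. Let $\calS$ be the ball of radius $\rho\geq2$ around zero in a separable reproducing kernel Hilbert space on $I^M$ whose kernel satisfies $k(z,z)\leq1$. Then there is $f\in\calF_s\cap\calX$ with
\[
e(f,\calS)\geq c\,\rho^{-4/(m-4)}(\log\rho)^{-6},
\]
where $c>0$ depends only on $m$, $s$ and $M$.
\end{corollary}
\proof
Let $q\in\bbN$ and let $(g_j)$ be an orthonormal basis of the space, so that $\sum_jg_j(z)^2\leq1$. Bessel's inequality gives $\sum_\nu\sum_j(\E g_j(\omega)\sigma_\nu)^2\leq\frac12$. Hence, there is $\nu$ such that $\E V(\omega)\sigma_\nu\leq q^{-m/2}\norm{V}$ for all $V$ in the space.

Suppose that $e(f_\nu/A_s,\calS)<\eta/A_s$. Then Lemma~\ref{lem:rigid} applies to some $V$ with $\norm{V}\leq A_s\rho$, and the Cauchy--Schwarz inequality gives
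\[
\E V(\omega)\sigma_\nu\geq\eps\big(\tfrac12-\tfrac1{2\sqrt2}\big)\geq\eps/7.
\]
By \eqref{eq:parameters}, $\eps$ is of order $1/(q^2\log2q)$. It follows that $q^{(m-4)/2}\leq C_1\rho\log2q$ for a constant $C_1$. This is false for $q=\lceil(C_2\rho\log\rho)^{2/(m-4)}\rceil$ if the constant $C_2$ is large enough. For this $q$, we conclude that $e(f_\nu/A_s,\calS)\geq\eta/A_s$. Since $\eta$ is of order $(q\log2q)^{-2}$, the claim follows.
\endproof

\section{A representer theorem with additional nodes}\label{sec:computation}

The loss in Corollary~\ref{cor:representer} arises because the size of the certificate is tied to the number of samples. In this section, we separate the two. Constraints at additional nodes are used for pointwise shape constraints in \cite{aubin2020}. Lemma~\ref{lem:grid} allows us to use them for passivity, which is a condition on inputs of arbitrary length.

Let $\calH$ be a reproducing kernel Hilbert space of $C^2$ functions on $I^{m+1}$ with kernel $k$, and suppose that $\norm{f}_{C^2}\leq\kappa\norm{f}_\calH$ for all $f\in\calH$. The data are input windows $x^1,\dots,x^n\in I^{m+1}$ and outputs $y_i=f_{\rm true}(x^i)+e_i$. Here, $f_{\rm true}\in\calH$ is passive and the errors $e_i$ are arbitrary. For $\gamma>0$, consider
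\begin{equation}\label{eq:qp}
\min_{f\in\calH,\ v}\ \sum_{i=1}^n(f(x^i)-y_i)^2+\gamma\norm{f}_\calH^2\quad\text{subject to \eqref{eq:grid}}.
\end{equation}
To state the error bound, define
\begin{align*}
\norm{g}_\gamma^2&=\gamma^{-1}\sum_{i=1}^ng(x^i)^2+\norm{g}_\calH^2,\\
P&=\sup\{|g(x)|\mid x\in I^{m+1},\ \norm{g}_\gamma\leq1\},\\
B^2&=\gamma^{-1}\sum_{i=1}^ne_i^2+\norm{f_{\rm true}}_\calH^2.
\end{align*}
The number $P$ is the maximum of the regularized power function, and $PB$ is the standard uniform error bound for unconstrained kernel ridge regression.

\begin{theorem}\label{thm:representer}
Under these assumptions, \eqref{eq:qp} has a unique optimal $\hat f\in\calH$, which has the form
\begin{equation}\label{eq:expansion}
\hat f=\sum_{i=1}^na_ik(\cdot,x^i)+\sum_{\zeta\in\Gamma^{m+1}}b_\zeta k(\cdot,\zeta).
\end{equation}
The filter $\hat g(x)=\hat f(x)+C_m\kappa\norm{\hat f}_\calH\,\varsigma(x_0)$ is passive, has a storage function in $\calS_r$, and satisfies
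\begin{equation}\label{eq:error}
d(G_{\hat g},G_{f_{\rm true}})\leq(P+C_m\kappa r^{-2})B.
\end{equation}
\end{theorem}
\proof
The set of $f\in\calH$ that satisfy \eqref{eq:grid} for some $v$ is the preimage of a polyhedral cone under evaluation on $\Gamma^{m+1}$. It is therefore closed and convex, and it contains $f_{\rm true}$ by Proposition~\ref{prop:willems}.

Let $\bar f$ be the unconstrained minimizer. The cost divided by $\gamma$ equals $\norm{f-\bar f}_\gamma^2$ plus a nonnegative constant, and its value at $f_{\rm true}$ is $B^2$. Hence, $\hat f$ is the unique projection of $\bar f$ onto the feasible set in the norm $\norm{\cdot}_\gamma$, and
\[
\norm{\hat f-f_{\rm true}}_\gamma\leq\norm{\bar f-f_{\rm true}}_\gamma\leq B,\qquad\norm{\hat f}_\calH\leq B.
\]
Since $|\varsigma|\leq r^{-2}$, this proves \eqref{eq:error}.

Projecting $\hat f$ orthogonally in $\calH$ onto the span of the kernel sections in \eqref{eq:expansion} preserves its values at the data and at the nodes, and does not increase its norm. By uniqueness, $\hat f$ lies in this span. The statements about passivity follow from Lemma~\ref{lem:grid}.
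\endproof

Substituting \eqref{eq:expansion} in \eqref{eq:qp} gives a convex quadratic program with $n+O(r^{m+1})$ variables and $O(r^{m+1})$ linear constraints. The resulting model is causal, time-invariant and passive for inputs of any length. If $r\geq P^{-1/2}$, its error bound is within a constant factor of the unconstrained one. The storage space has dimension $N=O(r^m)$, so the extra term in \eqref{eq:error} is of order $N^{-2/m}$. By Theorem~\ref{thm:main}, no other space of this dimension and of fixed memory has a better exponent on $\calF_s$.

\section{Illustrative example}\label{sec:example}

We compare the two kinds of representer theorem on the class $\calF_s\cap\calX$, with exact measurements and $M=m$.

Since $\calX$ is finite-dimensional, there are $\dim\calX$ points of $I^{m+1}$ at which the values of $f\in\calX$ determine $f$. Concatenating them gives one input record of length $(m+1)\dim\calX$, from which linear regression recovers the system exactly. Now take $\calH=\calX$ with any inner product. For this record, $P=O(\sqrt\gamma)$, and $B$ is bounded on $\calF_s\cap\calX$. With $\gamma=r^{-4}$, Theorem~\ref{thm:representer} returns a certified passive model with error $O(r^{-2})$. Any accuracy $\alpha>0$ is thus reached from the same finite record, with a storage space of dimension $O(\alpha^{-m/2})$.

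On the other hand, consider a sum of squares method with $K\leq(m+1)n$ features determined by $n$ input samples. By Corollary~\ref{cor:representer}, reaching the accuracy $\alpha$ on the same class requires $n$ to be at least of order $\alpha^{-m/4}$, up to logarithmic factors. For $m=20$, this is $\alpha^{-5}$ samples, whichever kernel is used. The additional samples carry no new information about the system. They are needed only to supply features for its storage function.

\section{Conclusion}\label{sec:conclusion}

For smooth passive filters with memory $m\geq2$ and bounded scalar inputs, we showed that an $N$-dimensional space of storage functions of fixed memory achieves at best the order $N^{-2/m}$, up to a logarithmic factor. A grid attains this order. Finite-memory sum of squares models with features determined by the input data therefore suffer from a curse of dimensionality that neither smoothness nor the choice of kernel removes. A representer theorem with additional nodes restores the unconstrained error bound, so that the cost of passivity is paid in computation rather than in data. It remains open whether the logarithmic factor is necessary, whether the exponents in the mean square bound and in Corollary~\ref{cor:representer} are sharp, and how much can be gained by nonlinear parametrizations.

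\end{document}
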